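# Saddle points of stochastic direct search in random subspaces: a sample-size threshold for second-order convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** StoDARS is a direct-search method for noisy objectives that polls in Haar-distributed subspaces of fixed dimension. At stepsize $\delta$, its acceptance threshold and estimation errors are of order $\delta^2$, as is the effect of curvature. This work determines how many samples the method needs to avoid saddle points, whichever successful poll point it accepts. Suppose that each estimate averages $M\delta^{-4}$ evaluations with standard Gaussian noise in dimension $n$. If $M\ge Cn$, well-conditioned saddles are avoided almost surely. If $M$ lies between a constant and $n/C$, a simple poll order makes the method converge with high probability, from most nearby starting points, to a saddle with Hessian eigenvalues $\pm1$. Hence no dimension-independent probability of accurate estimates guarantees second-order convergence. By contrast, if that probability tends to one as $\delta\to0$, however slowly, then from almost every starting point all accumulation points are almost surely second-order stationary. This last result allows singular Hessians and nonisolated critical points.

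**Mathematics Subject Classification** 90C15 · 90C26 · 90C56

## 1 Introduction

Direct-search methods minimize a function by comparing its values at trial points. This work concerns the problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is smooth and nonconvex, its evaluations are noisy, and $n$ is large.

Dzahini and Wild [7] introduced StoDARS for such problems, combining stochastic direct search [6] with polling in random subspaces [14]. Their analysis requires estimates accurate to order $\delta^2$ with a fixed probability. Averages of $M\delta^{-4}$ evaluations provide this, with $M$ independent of $n$. Under the same assumptions, [7, Theorem 7.2] asserts second-order stationarity of refined points.

Other second-order analyses use more information. The direct-search results of Abramson and Audet [1], Gratton et al. [9] and Lucchi et al. [12] use exact function values, as does the subspace trust-region method of Cartis and Roberts [5]. In the noisy case, Blanchet et al. [4] use quadratic models and estimation errors of order $\delta^3$, which cost order $\delta^{-6}$ samples by averaging. Berahas et al. [3] use gradient and Hessian oracles. The closest work in mechanism is that of Glasmachers [8]. He showed that the (1+1) evolution strategy passes the saddle of a nondegenerate quadratic by drifting around it. That proof needs exact values, so that an iterate below the level of the saddle stays below it.

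With noise, an iterate can climb back. Moreover, the acceptance test of StoDARS rejects a step whose only gain comes from weak negative curvature. This raises the question of how accurate the estimates must be for the unmodified method to avoid saddles.

The first contribution is that strict saddles are avoided once inaccurate estimates are rare enough (Theorem 4.1). To our knowledge, this is the first valid second-order guarantee for direct search with sample sizes arbitrarily close to order $\delta^{-4}$. The second contribution is a matching obstruction (Theorem 5.1). A poll order can hold the iterates near the stable subspace of a saddle for $e^{\Omega(n)}$ iterations. After an escape, a run of false successes brings them back much sooner. Together, these results identify $n\delta^{-4}$ as the required order of the sample size (Theorem 6.1).

The obstruction differs from the first-order nonconvergence studied by Huang and Zhang [11], since the limit here is stationary. It also contrasts with stochastic approximation, where nondegenerate noise repels the iterates from saddles [13]. Stabilization of unstable points by multiplicative gradient noise is known [15], but the evaluation noise used here is additive and identically distributed.

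Section 2 describes the algorithm and its polling, and Section 3 recalls why the stepsize vanishes. Sections 4 and 5 prove the two main results, and Section 6 translates them into sample sizes. Two proofs are deferred to the appendices.

**Notation.** The Euclidean norm is $|\cdot|$. The first basis vector is $\mathbf e$, and $x^{(1)}=\mathbf e^\top x$. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. All other critical points are *second-order stationary*. The letter $C$ denotes a large constant that may change between occurrences. It depends only on the parameters $\mathbb D,\tau,\gamma,\varepsilon_f$ below and, where they appear, on the spectral bounds $\mu,L$. It never depends on $n$, $M$ or the selection rule.

## 2 Random subspace direct search and subspace polling

### 2.1 StoDARS algorithm

Fix $1\le p<n$ and a positive spanning set $\mathbb D=\{d_1,\dots,d_m\}$ of unit vectors in $\mathbb R^p$. Its cosine measure $\kappa>0$ satisfies $\max_i w^\top d_i\ge\kappa|w|$ for all $w$. Let $\mathcal F_k$ be the history before iteration $k$.

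> **Algorithm 1**
>
> **[0] Initialization.** Choose $x_0$, $\delta_0>0$, $\tau\in(0,1)$, $\delta_{\max}\in\delta_0\tau^{-\mathbb N}$, $\varepsilon_f>0$ and $\gamma>2$. Put $c=\gamma\varepsilon_f$.
>
> **[1] Subspace.** Let $U_k$ consist of $p$ columns of a Haar orthogonal matrix independent of $\mathcal F_k$. Put $u_{k,i}=U_kd_i$ and $u_{k,0}=0$.
>
> **[2] Poll.** Obtain estimates $f_{k,i}$ of $f(x_k+\delta_ku_{k,i})$. Let $I_k=\{i:f_{k,i}-f_{k,0}\le-c\delta_k^2\}$.
>
> **[3] Update.** If $I_k\ne\emptyset$ (success), select $i\in I_k$ and set $x_{k+1}=x_k+\delta_ku_{k,i}$ and $\delta_{k+1}=\min\{\delta_k/\tau,\delta_{\max}\}$. Otherwise (failure), set $x_{k+1}=x_k$ and $\delta_{k+1}=\tau\delta_k$. Increase $k$ and return to [1].

As in [7], the *selection rule* in step [3] is arbitrary. It covers complete polling and opportunistic polling in any order.

**Remark 2.1.** In [7], each draw also carries an index that can recur. The density argument there treats a recurring index as a reused draw, whereas the complexity analysis [7, Lemma 5.1] takes every draw to be independent of the past. Only the independent version is studied here.

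Write
$$g_k=\nabla f(x_k),\qquad r_k=\frac{|g_k|}{\delta_k},\qquad \mathcal E_k=\delta_k^{-2}\max_{0\le i\le m}|f_{k,i}-f(x_k+\delta_ku_{k,i})|.$$
Iteration $k$ is *accurate* if $\mathcal E_k\le\varepsilon_f$. Summing a geometric series over each run of failures gives, for $s=1,2$,
$$\sum_{i\le k\le j}\delta_k^s\le C\Big(\delta_i^s+\sum_{i\le k<j,\ k\text{ successful}}\delta_k^s\Big).\tag{1}$$

### 2.2 Properties of Haar-based polling

**Lemma 2.1.** *Let $U$ be distributed as $U_k$, and let $a\in\mathbb R^n$ be a unit vector.*

*(i) For $t\in[0,1]$, $\mathbb P(|U^\top a|\ge t)\ge(1-t)^n$. In particular, $\mathbb P(|U^\top a|<t)\le nt$ for all $t\ge0$.*

*(ii) For $t\ge0$, $\mathbb P(\sqrt n|U^\top a|>t)\le2p\,e^{-t^2/(2p)}$.*

*(iii) Let $\Pi$ be a two-dimensional subspace, let $v\in\Pi$ and $w\in\mathbb R^p$ be unit vectors, and let $0<\zeta\le1$. With probability at least $(\zeta/3)^{np}$,*
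$$|U^\top y-(v^\top y)w|\le\zeta|y|\quad\text{for all }y\in\Pi.$$

*Proof.* Each coordinate of $U^\top a$ has density proportional to $(1-s^2)^{(n-3)/2}$. For $n\ge3$, (i) follows from the substitution $s=t+(1-t)s'$, since $1-s^2\ge(1-t)(1-s'^2)$. For $n=2$, use $\frac2\pi\arccos t\ge1-t$.

Item (ii) follows from the bound $e^{-ns^2/2}$ on the measure of the spherical cap $\{u:u^{(1)}\ge s\}$ [2, Lemma 2.2].

For (iii), since $p<n$, some isometry $U_*$ maps $w$ to $v$ and $w^\perp$ into $\Pi^\perp$. It suffices that $\|U-U_*\|\le\zeta$ in operator norm. By volume comparison, at most $(3/\zeta)^{np}$ such balls, centered at isometries, cover all isometries. These balls have equal Haar measure. ∎

The next result shows that raising the stepsize to the order of the gradient has probability only exponentially small in $n$.

**Lemma 2.2.** *Let $\nabla f$ be $L$-Lipschitz and $\delta_{\max}=\infty$. Suppose that, given $\mathcal F_k$ and $U_k$, an iteration with $|U_k^\top g_k|\ge B\delta_k$ succeeds with probability at least $\beta$. Let $r_0>R\ge4B+2L/(1-\tau)$, and let $j$ be the least integer with $\tau^jr_0\le R$. With probability at least*
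$$\beta^j\exp\Big(-\frac{4Bn}{(1-\tau)R}\Big),$$
*the first $j$ iterations succeed. In that case $|g_j-g_0|\le|g_0|/2$ and $|g_0|/R\le\delta_j\le|g_0|/(\tau R)$.*

*Proof.* The bounds on $\delta_j$ follow from $\tau R<\tau^jr_0\le R$. The $j$ steps have total length at most $|g_0|/((1-\tau)R)$, so the gradient stays within $|g_0|/2$ of $g_0$. At step $i<j$, the hypothesis therefore applies if $|U_i^\top g_i|\ge t_i|g_i|$, where $t_i=2B/(\tau^ir_0)\le1/2$. By Lemma 2.1(i), this has probability at least $e^{-2nt_i}$. Finally, $\sum_{i<j}t_i\le2B/((1-\tau)R)$. ∎

## 3 Zeroth-order convergence

Put $b=c/(\tau^{-2}-\tau^2)$ and $\varrho=b(1-\tau^2)/2$.

**Assumption 3.1.** The function $f$ is bounded below, and $\mathbb E[\mathcal E_k\mid\mathcal F_k]\le\varrho/2$ for all $k$.

**Proposition 3.1** (after [6] and [7, Theorem 4.1]). *Under Assumption 3.1, $\sum_k\delta_k^2<\infty$ almost surely.*

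*Proof.* Let $\Phi_k=f(x_k)+b\delta_k^2$. For both types of iteration,
$$\Phi_{k+1}\le\Xi_k:=f(x_k)+(b\tau^2+2\mathcal E_k)\delta_k^2,\qquad \mathbb E[\Xi_k\mid\mathcal F_k]\le\Phi_k-\varrho\delta_k^2.\tag{2}$$
Take expectations and sum. ∎

## 4 Convergence to second-order stationary points

This section shows that a suitably corrected stepsize tends to grow near any point that is not second-order stationary. By Proposition 3.1, such a point cannot be an accumulation point.

**Assumption 4.1.** The Hessian of $f$ exists and is locally Lipschitz.

**Definition 4.1.** The estimates have *error level* $q$ if there is $\bar\delta>0$ such that $\mathbb P(\mathcal E_k>\varepsilon_f\mid\mathcal F_k)\le q$ whenever $\delta_k\le\bar\delta$.

### 4.1 Polling near a strict saddle

Fix a strict saddle $\hat x$. Let the nonzero eigenvalues of $A=\nabla^2f(\hat x)$ have moduli in $[\mu,L]$, with $\mu>0$. The first lemma shows that a poll point rarely has a very small gradient. Define
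$$\xi_k=\min\Big\{1,\ \delta_k^{-1}\min_{1\le i\le m}|\nabla f(x_k+\delta_ku_{k,i})|\Big\}.$$

**Lemma 4.1.** *Under Assumption 4.1, if $|x_k-\hat x|$ and $\delta_k$ are small enough, then $\mathbb P(\xi_k<t\mid\mathcal F_k)\le Cn\sqrt t$ for all $t>0$. For a quadratic with Hessian $A$, this holds for all $x_k$ and $\delta_k$.*

*Proof.* Let $Av=-\mu'v$, with $|v|=1$ and $\mu'\ge\mu$. Write a poll direction as $u=v\cos\phi+v'\sin\phi$, with $v'\perp v$. The angle $\phi\in[0,\pi]$ is independent of $v'$ and has density at most $n$.

The function $h(\phi)=v^\top\nabla f(x_k+\delta_ku)/\delta_k$ has a Lipschitz derivative. Uniformly as $(x_k,\delta_k)\to(\hat x,0)$,
$$h'=\mu'\sin\phi+o(1),\qquad h''=\mu'\cos\phi+o(1)\quad\text{a.e.}$$
For a quadratic, the error terms vanish. Hence $h'\ge\mu/2$ on $[\pi/4,3\pi/4]$. On each remaining interval, $h''$ has constant sign and modulus at least $\mu/2$. So $\{|h|<t\}$ has length at most $C\sqrt t$. Sum over the $m$ directions. ∎

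Put $c_-=(\gamma-2)\varepsilon_f/2$ and $B=(L+2c)/\kappa$.

**Definition 4.2.** Let $F$ be a quadratic with Hessian $A$, and compute $g_k$ and $r_k$ from $F$. A run with $\delta_{\max}=\infty$ is *faithful* to $F$ if

(a) every success lowers $F$ by at least $c_-\delta_k^2$, and

(b) every iteration with $|U_k^\top g_k|\ge B\delta_k$ succeeds.

The next lemma shows that favorable subspaces force a large decrease, however the remaining decisions are made. It does not require the negative curvature to exceed the acceptance threshold.

**Lemma 4.2.** *Let $K\ge2$. In a faithful run with $g_0\ne0$, with probability at least $\pi_K:=\exp(-Cn\log^2K)$ there is $j\le C(\log K+|\log r_0|)$ such that*
$$F(x_0)-F(x_j)\ge K|g_0|^2.$$

*Proof.* See Appendix A. ∎

### 4.2 Growth of the corrected stepsize

Define $S_k=\delta_k\min\{1,r_k^2\}$. When the cap $\delta_{\max}$ is inactive,
$$S_{k+1}\ge\tau\xi_k^2\delta_k\ \text{ after a success},\qquad S_{k+1}\ge\tau\xi_k^2S_k\ \text{ always}.\tag{3}$$

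**Proposition 4.1.** *Let Assumption 4.1 hold, and suppose that $\hat x$ is not second-order stationary. There are $q,\rho,\lambda>0$ and an integer $T$ with the following property.*

*Suppose that the error level is $q$, $|x_k-\hat x|<\rho$, $g_k\ne0$, and $\delta_k$ is small enough. Put $\ell=T$ if $1/T\le r_k\le T$, and $\ell=1$ otherwise. Then, given $\mathcal F_k$,*
$$X=\min\{T,\log(S_{k+\ell}/S_k)\}$$
*has mean at least $\lambda$ and uniformly bounded second moment.*

*One can take $q=1/8$ if $\nabla f(\hat x)\ne0$, and $q=e^{-Cn}$ if $\hat x$ is a strict saddle with nonsingular Hessian.*

*Proof.* Take $k=0$. First let $\hat x$ be a strict saddle. Put $q=T^{-2}$, where $T\ge e^{Cn}$ is fixed below. The neighborhood is chosen after $T$, and $\|\nabla^2f\|\le2L$ on it. By (3) and Lemma 4.1, the negative part of $X$ satisfies
$$\|X^-\|_{L^2}\le CT\log n.\tag{4}$$
This gives the moment bound.

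**Case 1** *($r_0>T$).* An accurate iteration with $|U_0^\top g_0|\ge B\delta_0$ succeeds. Failure thus has probability at most $q+nB/T\le1/4$. In either case $r_1\ge\tau(T-2L)\ge1$, so $S_1=\delta_1$. Hence $\mathbb EX\ge\frac12\log(1/\tau)$.

**Case 2** *($r_0<1/T$).* A failure gives $S_1=S_0/\tau$, and a success gives $S_1\ge\tau\xi_0^2T^2S_0$. Therefore
$$\mathbb EX\ge\log(1/\tau)-2\,\mathbb E\log^+\frac1{\tau T\xi_0}\ge\log(1/\tau)-\frac{Cn}{\sqrt T}\ge\tfrac12\log(1/\tau).$$

**Case 3** *($1/T\le r_0\le T$).* The argument has three parts.

*Part 1 (Reduction to a faithful run).* Let $F$ be a quadratic with Hessian $A$ and $\nabla F(x_0)=g_0$. The first $T$ iterations stay in a ball of radius $C\tau^{-T}\delta_0$ around $x_0$, and their stepsizes are at least $\tau^T\delta_0$. For small $\rho$ and $\delta_0$, on that ball
$$|\nabla f-\nabla F|\le\min\{c_-,T^{-7}/2\}\,\tau^T\delta_0.\tag{5}$$
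Every accurate iteration then satisfies (a) and (b).

Modify the run by using exact values of $F$ from the first inaccurate iteration onward. The modified run is faithful up to time $T$. It differs from the original with probability at most $Tq=1/T$. Below, $g_k$, $r_k$ and $\xi_k$ refer to $F$ and the modified run.

*Part 2 (Large decreases are frequent).* A success gives $r_{k+1}\le\tau(r_k+L)$, and failure has probability at most $nB/r_k$. Hence $\mathbb E[r_{k+1}\mid\mathcal F_k]\le\tau r_k+Cn$, and $\mathbb Er_k\le2T$. Also, $r_k\ge\min\{r_0,\tau\min_{j<k}\xi_j\}$. By Markov's inequality and Lemma 4.1, except with probability $Cn/T^2$,
$$T^{-7}\le r_k\le T^7\qquad(0\le k\le T).\tag{6}$$

For $2\le K\le T$, call $(i,j)$ a *$K$-drop* if $0<j-i\le C\log T$ and $F(x_i)-F(x_j)\ge K|g_i|^2$. Put $w_K=\lceil\pi_K^{-1}\log^3T\rceil$. Cut a given interval of $w_K$ iterations into pieces of length $C\log T$, and apply Lemma 4.2 to each. The probability that (6) holds and the interval contains no $K$-drop is at most $\exp(-\log^2T/C)\le T^{-3}$.

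Set $K_0=\max\{2,4/\mu\}$ and $w=w_{K_0}$. Set $K_1=K_0$ if $A$ is nonsingular, and $K_1=K_0+5w/c_-$ otherwise. Choose $T$ so that $K_1\le T$ and $w_{K_1}\le T^{1/3}$. In the nonsingular case $T=\lceil e^{Cn}\rceil$ works. In the singular case every sufficiently large $T$ works, because $\log(1/\pi_{K_1})=O((\log\log T)^2)$ for fixed $n$.

Thus, except with probability $2/T$, the two runs agree, (6) holds, a $K_1$-drop ends by time $T^{1/3}$, and every interval of length $w$ in $[0,T]$ contains a $K_0$-drop.

*Part 3 (Large decreases force growth).* Work on this event. Let $V_k=-\frac12g_k^\top A^\dagger g_k$, where $A^\dagger$ is the pseudoinverse. Then $|V_k|\le|g_k|^2/(2\mu)$. The projection $\bar g$ of $g_k$ onto $\ker A$ does not depend on $k$.

A step $s$ changes $V$ by $-\Delta F+\bar g^\top s$. By (a) and Young's inequality, $|\bar g^\top s|\le-\Delta F/2+|\bar g|^2/(2c_-)$. So, for $0\le j-i\le w$,
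$$V_j\ge V_i+\tfrac12\big(F(x_i)-F(x_j)\big)-E,\qquad E:=\frac{w|\bar g|^2}{2c_-}.\tag{7}$$
For the $K_1$-drop $(i,j)$, this gives $V_j\ge|g_i|^2/\mu+4E$.

Suppose that $V_l\ge4E$ and $V_l>0$. By (7), throughout the next $w$ iterations $V\ge\frac34V_l$, and so $|g|^2\ge\frac32\mu V_l$. A $K_0$-drop in that interval lowers $F$ by at least $6V_l$. Hence $V_{l+w}\ge2V_l$. Iterating from $l=j$ yields
$$|g_T|^2\ge2^{T^{2/3}/2}|g_i|^2,\qquad |g_i|\ge T^{-7}\tau^{T^{1/3}}\delta_0.$$
By (5) and (6), the value of $S_T$ computed from $f$ is at least $T^{-7}|g_T|/4$. Since $S_0\le\delta_0$, it follows that $X\ge T^{2/3}/10$ on this event. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb EX\ge T^{2/3}/20-C\sqrt T\log n\ge1.$$

Finally, suppose that $\nabla f(\hat x)\ne0$. Take $L=1+\|\nabla^2f(\hat x)\|$, $q=1/8$ and $T$ large. For small $\rho$ and $\delta_0$, only Case 1 occurs. ∎

### 4.3 Second-order convergence result

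**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold. There is a Lebesgue null set $\mathcal N$ such that the following statements hold for every $x_0\notin\mathcal N$ and every selection rule.*

*(i) Let $\hat x$ and $q$ be as in Proposition 4.1. If the error level is $q$, then some neighborhood of $\hat x$ is almost surely visited at only finitely many iterations.*

*(ii) If the estimates have error level $q$ for every $q>0$, then almost surely every accumulation point is second-order stationary.*

*If the set of strict saddles is countable, it can be taken as $\mathcal N$.*

*Proof.* The set $\mathcal N_0$ of strict saddles is null, since near each of its points some directional derivative is strictly monotone along its own direction. For $u$ uniform on the sphere, define
$$\mathcal N_{j+1}=\{x:\mathbb P(x+\delta u\in\mathcal N_j)>0\text{ for some }\delta\in\delta_0\tau^{\mathbb Z}\}.$$
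These sets are null by Fubini's theorem, and they are empty if $\mathcal N_0$ is countable. A run started outside $\mathcal N=\bigcup_j\mathcal N_j$ almost surely never enters it. In particular, $g_k\ne0$ whenever $x_k$ is near $\hat x$.

Suppose that $|x_k-\hat x|<\rho/2$ and $\delta_k\le\epsilon$, with $\epsilon$ small. Starting at $k_0=k$, concatenate the blocks of length $\ell$ from Proposition 4.1. Stop at the first endpoint $k_J$ with $|x_{k_J}-\hat x|\ge\rho$ or $\delta_{k_J}>\epsilon$.

Before stopping, $S_{k_j}\le\epsilon$. The strong law for martingale differences and Proposition 4.1 therefore give $J<\infty$ almost surely. By Jensen's inequality, $\mathbb E[S_{k_{j+1}}\mid\mathcal F_{k_j}]\ge e^\lambda S_{k_j}$ on $\{j<J\}$. Since $S_{k_J}\le\tau^{-T}\epsilon$, telescoping yields
$$\mathbb E\sum_{j\le J}S_{k_j}\le C'\epsilon.$$
Here and below, $C'$ is independent of $\epsilon$.

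Let $\Lambda$ be the length of the path up to time $k_J$. A block starting with $r\ge1/T$ contributes at most $C'S_{k_j}$. Any other block is a single iteration $l$. By (3), for any $t\in(0,1)$, it contributes at most $S_{l+1}/(\tau t^2)+\delta_l\mathbf 1\{\xi_l<t\}$. Lemma 4.1 and (1) give
$$\mathbb E\Lambda\le C'\epsilon/t^2+Cn\sqrt t\,(\epsilon+\mathbb E\Lambda).$$
Apply this first to a bounded number of blocks, with $Cn\sqrt t\le1/2$, and then pass to the limit. The result is $\mathbb E\Lambda\le C'\epsilon$.

Fix $\epsilon$ so small that $\mathbb P(\Lambda\ge\rho/2)\le1/2$. Then
$$\mathbb P\Big(\sup_{l\ge k}\delta_l>\epsilon\ \Big|\ \mathcal F_k\Big)\ge\tfrac12\quad\text{whenever }|x_k-\hat x|<\rho/2\text{ and }\delta_k\le\epsilon.$$
By Proposition 3.1 and Lévy's zero–one law, the left side tends to zero almost surely, as does $\delta_k$. This proves (i). Countably many such neighborhoods cover the points that are not second-order stationary, which proves (ii). ∎

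The exceptional set is necessary. With exact values, $f(x)=-c|x|^2/2$ near $x_0=0$, and $\delta_0$ small, the algorithm never moves.

## 5 Convergence to a saddle point

This section shows that the exponential dependence on $n$ in Proposition 4.1 is necessary. Let $p\ge2$ and
$$f_\star(x)=\tfrac12|x|^2-(x^{(1)})^2+\max\{|x^{(1)}|-1,0\}^4.$$
This coercive $C^3$ function has three critical points: two nondegenerate minimizers, and the origin, where the Hessian is $\operatorname{diag}(-1,1,\dots,1)$.

By *Gaussian sampling with constant $M$* we mean that each estimate averages $N_k=\lceil M\delta_k^{-4}\rceil$ fresh evaluations with independent $N(0,1)$ errors. The estimation errors are then $\sigma_k\delta_k^2\nu_{k,i}$, where $\sigma_k=(N_k\delta_k^4)^{-1/2}$ and the $\nu_{k,i}$ are independent standard normal variables.

The selection rule takes the successful point with the smallest $|x^{(1)}|$. This is opportunistic polling ordered by the fixed surrogate $|x^{(1)}|$.

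We analyze an *idealized run*. Its objective is $\frac12|x|^2-(x^{(1)})^2$ on all of $\mathbb R^n$, it has no stepsize cap, and it uses $\sigma_k=M^{-1/2}$ whenever $\delta_k>1$. Thus $M\le\sigma_k^{-2}\le M+1$. It coincides with the run on $f_\star$ as long as $|x_k|+\delta_k\le\tau$, provided that $\delta_{\max}\ge1$. In the idealized run, $r_k=|x_k|/\delta_k$, and $x_k\ne0$ almost surely if $x_0\ne0$. Put $\theta_k=|x_k^{(1)}|/|x_k|$.

The first lemma shows that the run leaves a cone around the stable subspace only after an exponentially long time.

**Lemma 5.1.** *There are $\bar\theta\in(0,1/4]$, $M_0\ge1$ and $\lambda_0>0$, independent of $n$, such that the following holds for $M\ge M_0$ and large $n$. From any state with $\theta<\bar\theta$, the probability that $\theta$ exceeds $2\bar\theta$ within $T$ iterations is at most $Te^{-\lambda_0n}$.*

*Proof.* See Appendix B. ∎

The second shows that noise returns the run to this cone much faster.

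**Lemma 5.2.** *There is $C_1$, independent of $n$ and $\eta$, such that the following holds for every small $\eta>0$ and all large $n$. Put $H=e^{\eta n}$, and suppose that $M+1\le\eta^2n$. From any state with $r\le H$, the run reaches $\theta<\bar\theta$ within $n$ iterations with probability at least $H^{-C_1}$.*

*Proof.* If $r>1/\eta$, apply Lemma 2.2 with $L=1$, $B=(c+1)/\kappa$, $\beta=1/2$ and $R=1/\eta$. In at most $C\eta n$ iterations, and with probability at least $e^{-C\eta n}$, the run reaches a point $x$ with $r\le2/\eta$.

Next require $\ell\le C\log(1/\eta)$ further successes, enough for the last step to have length $\delta\ge8|x|/\bar\theta$. At each of them also require
$$|U_k^\top\mathbf e|\le(1-\tau)\bar\theta/8,\qquad |U_k^\top x_k|\le|x_k|/2.$$
These inequalities hold with probability at least $1/2$, by Lemma 2.1(ii).

Given $U_k$, some poll direction has $g_k^\top u_{k,i}\le0$. It passes the test if $\sigma_k(\nu_{k,i}-\nu_{k,0})\le-c-\frac12$, which has probability at least $e^{-C\eta^2n}$. All the requirements therefore hold with probability at least $e^{-C\eta^2\log(1/\eta)n}\ge e^{-C\eta n}$.

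The final point has norm at least $\delta/2$. Its first coordinate has modulus at most $|x|+\bar\theta\delta/8\le\bar\theta\delta/4$. ∎

**Theorem 5.1.** *There are $M_0$ and $C$, independent of $n$, such that the following holds. Apply Algorithm 1 to $f_\star$, with Gaussian sampling and the above selection rule. If*
$$M_0\le M\le n/C,\qquad\delta_{\max}\ge1,\qquad|x_0|\le\delta_0,\qquad|x_0^{(1)}|<\bar\theta|x_0|,$$
*then $x_k$ converges to the saddle at the origin with probability at least $1-C\delta_0^2-e^{-n/C}$.*

The last condition on $x_0$ excludes at most a fraction $2e^{-n\bar\theta^2/2}$ of the ball $|x_0|\le\delta_0$.

*Proof.* Consider the idealized run. Enlarge $M_0$ so that $\mathbb E[\mathcal E_k\mid\mathcal F_k]\le\varrho/2$, whence (2) holds. Fix a small $\eta\le\lambda_0/(C_1+9)$. Choose $C$ so that the range of $M$ forces $n$ to be large and $M+1\le\eta^2n$. Put
$$H=e^{\eta n},\qquad T_0=\lceil H^{C_1+1}\rceil,\qquad T=\lceil H^3\rceil T_0.$$
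Call time $k$ *exposed* if $\theta_k>2\bar\theta$ or $r_k>H$.

**Part 1** *(Moments of $r_k$).* Failure implies $\kappa|U_k^\top g_k|/\delta_k<c+\frac12+2\mathcal E_k$. The errors are independent of $U_k$, so Lemma 2.1(i) bounds its probability by $Cn/r_k$. A success gives $r_{k+1}\le\tau(r_k+1)$. For each integer $s\ge1$,
$$\mathbb E[r_{k+1}^s\mid\mathcal F_k]\le\tau^s(r_k+1)^s+Cn\tau^{-s}r_k^{s-1}\le\tau^{1/2}r_k^s+C_sn^s,\tag{8}$$
where $C_s$ also depends on $s$.

**Part 2** *(Exposed times are rare).* Divide time into blocks. Block $j$ consists of $T$ iterations, followed by the $W_j\ge0$ iterations needed to reach $r\le n^2$. Thus each block starts with $r\le n^2$. By (8), the mean of $r$ after its first $T$ iterations is at most $2n^2$. While $r>n^2$, its conditional mean contracts by the factor $\tau^{1/4}$. Hence, given the earlier blocks,
$$\mathbb P(W_j>i)\le2\tau^{i/4}.$$

Call a block *clean* if none of its positions $T_0,\dots,T$ is exposed. For the first block, require this of positions $0,\dots,T$. Given the earlier blocks, each of the following events has probability at most $H^{-4}$:

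- The ratio $r$ exceeds $H$ by position $T$. This follows from (8) with a fixed $s>C_1+9$ and Markov's inequality.
- The ratio stays at most $H$, but $\theta<\bar\theta$ is not reached by position $T_0$. Lemma 5.2 bounds this by $(1-H^{-C_1})^{\lfloor T_0/n\rfloor}$.
- After first being below $\bar\theta$, the value $\theta$ exceeds $2\bar\theta$ by position $T$. This follows from Lemma 5.1.

The first block starts with $\theta<\bar\theta$. So every block is unclean with conditional probability at most $3H^{-4}$.

For nonnegative i.i.d. variables $Y_i$, the maximal inequality for averages reads $\mathbb P(\sup_jj^{-1}\sum_{i\le j}Y_i>t)\le\mathbb EY_1/t$. Apply it to i.i.d. sequences dominating the $W_j$ and the indicators of unclean blocks. With probability at least $1-C/H$, simultaneously for all $j$, at most $j/H^3$ of the first $j$ blocks are unclean, and $\sum_{i\le j}W_i\le jT/H^3$.

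On this event, the first $j$ blocks contain at most $3jT/H^3$ exposed times, and none occurs before time $T$. A time $k\ge T$ in block $j$ satisfies $k\ge jT/2$. Therefore
$$\#\{i\le k:i\text{ is exposed}\}\le6k/H^3\qquad\text{for all }k.\tag{9}$$

**Part 3** *(Contraction).* Let $\Psi_k=\max\{f(x_k),|x_k|^2/4\}+b\delta_k^2$. This is comparable to $|x_k|^2+\delta_k^2$, so $\Psi_{k+1}\le C\Psi_k$ always. At an unexposed time, $\theta_k\le1/2$ and hence $\Psi_k=\Phi_k$. At such a time, (2) and $r_k\le H$ give
$$\Xi_k\ge\tau^2\Psi_k,\qquad\mathbb E[\Xi_k\mid\mathcal F_k]\le e^{-\beta}\Psi_k,\qquad\beta:=\frac1{CH^2}.$$

Let $B_k$ count the $i<k$ for which $i$ or $i+1$ is exposed. For a large constant $D$, the process $\Psi_ke^{\beta k}D^{-B_k}$ is a nonnegative supermartingale. Indeed, if $k$ is unexposed, then $\Psi_{k+1}D^{-(B_{k+1}-B_k)}\le\Xi_k$. If $k$ is exposed, then $e^\beta\Psi_{k+1}/D\le\Psi_k$.

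Choose a constant $t>0$ such that $\Psi_k\le t$ implies $|x_k|+\delta_k\le\tau$. The supermartingale stays below $t$ except with probability $\Psi_0/t\le C\delta_0^2$. If (9) also holds, then for large $n$
$$\Psi_k\le t\exp\big(-\beta k+12kH^{-3}\log D\big)\le te^{-\beta k/2}\qquad\text{for all }k.$$
The idealized run then coincides with the true run forever, and both converge to zero. ∎

## 6 Sample size required for second-order convergence

**Theorem 6.1.** *Let $f$ be bounded below and satisfy Assumption 4.1.*

*(i) Suppose that at every strict saddle all Hessian eigenvalues have moduli in $[\mu,L]$. Use Gaussian sampling with $M\ge Cn$. For every selection rule and every $x_0$ that is not a strict saddle, almost surely all accumulation points are second-order stationary.*

*(ii) If $p\ge2$ and $M_0\le M\le n/C$, the conclusion of (i) fails for $f_\star$, for which $\mu=L=1$.*

*(iii) Make no assumption on the saddles. Let each estimate average $N_k=\lceil M(\delta_k)\delta_k^{-4}\rceil$ independent unbiased evaluations of variance at most one. Suppose that $M(\delta)\ge C$ and $M(\delta)\to\infty$ as $\delta\to0$. For every selection rule and almost every $x_0$, almost surely all accumulation points are second-order stationary.*

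*Proof.* In (i) and (iii), $\mathbb E[\mathcal E_k\mid\mathcal F_k]\le(m+1)(N_k\delta_k^4)^{-1/2}$, so Assumption 3.1 holds. Gaussian sampling has error level $2(m+1)e^{-\varepsilon_f^2M/2}$. Nondegenerate saddles are isolated, hence countable. Theorem 4.1(i) and a countable covering now give (i). Item (ii) is Theorem 5.1. In (iii), Markov's inequality gives every positive error level, so Theorem 4.1(ii) applies. ∎

**Remark 6.1.** Gaussian sampling with a large $M$ independent of $n$ satisfies [7, Assumption 4.1]. Theorem 5.1 therefore shows that the conclusion of [7, Theorem 7.2] fails for independently drawn subspaces. The last step of its proof divides first-order difference quotients by $\delta_k$, which their limits alone do not control. Theorem 4.1 supplies a replacement for smooth unconstrained problems.

These guarantees are asymptotic. Lemma 5.1 also holds with exact values, so an unfavorable selection rule can delay escape for exponentially many iterations even without noise. The lower bound uses one particular rule. Whether a smaller $M$ suffices when the point with the best estimate is always accepted is not settled here.

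## A Proof of Lemma 4.2

We prescribe a sequence of events for the matrices $U_k$. By (a), $F$ never increases along the way.

**Part 1** *(Reaching $\delta\ge|g_0|/C$ and $1/C\le r\le C$).* Let $R=4B+2L/(1-\tau)$. If $r_0>R$, use Lemma 2.2 with $\beta=1$, at a cost in probability of $e^{-Cn}$. If $c_-\le r_0\le R$, nothing is needed.

If $r_0<c_-$, at most $C(1+|\log r_0|)$ failures bring $r$ into $[c_-,c_-/\tau]$, unless a success occurs first. Such a success has stepsize $\delta>|g_0|/c_-$. For its step $s$ and new gradient $g'$, we have $\Delta F=\frac12(g_0+g')^\top s$. By (a), $|g_0|+|g'|\ge2c_-\delta$. Thus $c_-\delta\le|g'|\le(c_-+L)\delta$, and the goal is again reached.

**Part 2** *(Creating a component in the negative eigenspace).* Let $h$ denote the projection of $g$ onto the negative eigenspace of $A$. Take a unit eigenvector $v$ in that space with $v^\top g\ge0$. Fix a unit $w\in\mathbb R^p$ with $\omega:=\min_i|w^\top d_i|>0$.

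As long as no success has occurred and $v^\top g<\mu\omega\delta/4$, require the event of Lemma 2.1(iii). Use $\zeta=\omega/5$, a plane containing $v$ and $g$, and the unit bisector of $v$ and $g/|g|$. Then
$$|U^\top g|\ge|g|/2,\qquad |v^\top Ud_i|\ge\omega/2\quad\text{for all }i.$$
By (b), this stage lasts at most $C$ iterations. A success leaves $|v^\top g'|\ge\mu\omega\delta/4$, whichever direction is selected. So, with probability at least $e^{-Cn}$, the run reaches a stepsize $\delta_*$ with
$$\delta_*\ge|g_0|/C,\qquad|h|\ge\delta_*/C,\qquad|g|\le C\delta_*.$$

**Part 3** *(Amplifying that component).* Restart the clock. Write $A=A_+-A_-$ for the decomposition into positive and negative parts. Put $W=\frac12h^\top A_-^\dagger h$, so that $|h|^2/(2L)\le W\le|h|^2/(2\mu)$. For a step $s$,
$$\Delta W=-\Delta F+(g-h)^\top s+\tfrac12s^\top A_+s.\tag{10}$$

For $\ell$ iterations, require the event of Lemma 2.1(iii) with $v=h/|h|$, a plane containing $h$ and $g$, and $\zeta=\tau^{2\ell}/C$. This has probability at least $e^{-Cn\ell^2}$. During these iterations, $\delta\ge\tau^\ell\delta_*$ and $|g|\le C\tau^{-\ell}\delta_*$. With the constant in $\zeta$ large enough,
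$$|U^\top(g-h)|\le c_-\delta/2,\qquad |U^\top g|\ge|h|-\delta.$$
By (a) and (10), each success raises $W$ by at least $c_-\delta^2/2$. In particular, $h$ stays nonzero. By (b), each failure has $|h|<(B+1)\delta$, and so $W\le C\delta^2$.

Let $\Sigma_j=\delta_*^2+\sum_{i<j}\delta_i^2$. By (1), $\Sigma_j\le CW_j$. Hence each failure multiplies $\Sigma$ by at least $1+1/C$. If there are fewer than $\ell/3$ failures, then $\delta_\ell\ge\tau^{-\ell/3}\delta_*$. In either case,
$$\Sigma_\ell\ge e^{\ell/C}\delta_*^2/C.$$
By (1) and (a), the total decrease in $F$ is at least $\Sigma_\ell/C-C\delta_*^2$. This exceeds $K$ times the original $|g_0|^2$ for $\ell=\lceil C\log K\rceil$. Multiplying the probabilities of the three parts completes the proof. ∎

## B Proof of Lemma 5.1

The proof uses an exponential drift argument [10]. As in [8], the potential combines a position term with a stepsize term.

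Consider one iteration and assume by symmetry that $x^{(1)}\ge0$. A subscript $+$ denotes the next value. Put
$$z=\frac{\sqrt n\,\delta}{|x|},\qquad a_i=\sqrt n\,u_i^{(1)},\qquad \Gamma=\sqrt n\max\Big\{|U^\top\mathbf e|,\frac{|U^\top x|}{|x|}\Big\}.$$
Let $a_*=\min_{i\in I}a_i$, with $a_*=0$ on failure. Call the iteration *regular* if $\Gamma\le\bar\theta\sqrt n/2$. By Lemma 2.1(ii), $\Gamma$ is sub-Gaussian uniformly in $n$, so irregular iterations have exponentially small probability.

Direction $i$ passes the test exactly when
$$\sqrt n\,\frac{g^\top u_i}{|g|}+z\Big(c+\tfrac12-\frac{a_i^2}n+\sigma(\nu_i-\nu_0)\Big)\le0.\tag{11}$$
By Markov's inequality, the success probability $P_s$ satisfies
$$P_s\le C(1/z+1/n+\sigma).\tag{12}$$

**Part 1** *(The selection rule produces a drift).* We claim that for every $Z_1$ there is $\alpha>0$ such that, for every $Z_2\ge Z_1$,
$$\mathbb Ea_*\le-\alpha\mathbf 1\{z\le Z_1\}+o(1)\tag{13}$$
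as $\theta\to0$ and $n\to\infty$, uniformly in $z\le Z_2$ and $\sigma\le1$.

It suffices to consider sequences along which $z$ and $\sigma$ converge. Since $\mathbf e^\top g/|g|=-\theta$, the pair $(\sqrt nU^\top g/|g|,\sqrt nU^\top\mathbf e)$ converges in law to independent standard Gaussian vectors $(G,G')$. This follows by constructing $U$ through Gram–Schmidt from a Gaussian matrix. Ties in (11) have limiting probability zero, and $|a_*|\le\Gamma$ is uniformly integrable. So $\mathbb Ea_*$ converges to its Gaussian counterpart.

In the limit, $I$ is independent of $G'$. Every fixed nonempty $I$ has $\mathbb E\min_{i\in I}G'^\top d_i\le0$. Since $p\ge2$, we may take $d_1,d_2$ linearly independent. If $\{1,2\}\subseteq I$, that expectation is at most $-|d_1-d_2|/\sqrt{2\pi}$. For $z\le Z_1$, this inclusion holds whenever $\nu_0\ge\max\{\nu_1,\nu_2\}$ and $G^\top d_1,G^\top d_2\le-Z_1(c+\frac12)$. That event has a fixed positive probability, which proves (13).

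**Part 2** *(One-step bounds).* Suppose that $\bar\theta\le\theta\le2\bar\theta$ and that the iteration is regular. For an accepted direction $u$, put $a=\sqrt n\,u^{(1)}$ and $a'=\sqrt n\,x^\top u/|x|$. Then
$$n(\theta_+^2-\theta^2)=\frac{2\theta z(a-\theta a')-z^2(\theta^2-a^2/n)}{1+(2za'+z^2)/n}.$$
The denominator is at least $1-a'^2/n\ge3/4$. The numerator is at most
$$4\theta z\Gamma-\tfrac34\theta^2z^2\le\min\{8\bar\theta z\Gamma,\ 6\Gamma^2\}.$$
For $z\le Z_2$ and large $n$, the denominator is $1+O(n^{-1/2})$. In that range every poll point has a positive first coordinate, so $a=a_*$.

With $s=\min\{\bar\theta z,1\}$, it follows that $n(\theta_+^2-\theta^2)\le X_1$, where
$$X_1=\begin{cases}2\theta z(a_*+3\theta\Gamma),&z\le Z_2,\\ 8s(1+\Gamma^2)\mathbf 1\{\text{success}\},&z>Z_2.\end{cases}$$

A regular success has $|x_+|\ge\frac12\max\{|x|,\delta\}$, and so
$$z_+\le\frac2\tau\min\{z,\sqrt n\}.\tag{14}$$
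A failure has $z_+=\tau z$. The increment of $\log(1+\bar\theta z)$ is therefore at most
$$X_2=s\Big(\frac2\tau\mathbf 1\{\text{success}\}-\frac{1-\tau}2\mathbf 1\{\text{failure}\}\Big).$$
Define $X_1$ and $X_2$ by the same formulas on irregular iterations.

**Part 3** *(An exponential supermartingale).* Choose the constants in the following order, with $M_0$ and $n$ large at each stage.

1. By (12), choose $Z_1$ so that $P_s\le\tau(1-\tau)/16$ for $z>Z_1$. In that range, $\mathbb EX_2\le-(1-\tau)s/4$.
2. Take $\alpha$ from (13), and put $\epsilon=\alpha\tau/4$.
3. For $z>Z_2$, the Cauchy–Schwarz inequality gives $\mathbb EX_1\le Cs\sqrt{P_s}$, with $C$ independent of $\bar\theta$. Choose $Z_2\ge Z_1$ and $M_0$ so that this is at most $\epsilon(1-\tau)s/8$.
4. Choose $\bar\theta\le\min\{1/4,1/Z_2\}$ small. By (13), we can arrange that $\mathbb EX_1\le-\alpha s$ for $z\le Z_1$, and $\mathbb EX_1\le\epsilon(1-\tau)s/8$ for $Z_1<z\le Z_2$.

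In all three ranges of $z$, the variable $X=X_1+\epsilon X_2$ satisfies $\mathbb EX\le-s/C$ and $|X|\le Cs(1+\Gamma^2)$. For a small constant $\lambda>0$,
$$\mathbb Ee^{\lambda X}\le1-\lambda s/C+C\lambda^2s^2\le1.$$
Consequently,
$$\exp\big(\lambda n\theta^2+\lambda\epsilon\log(1+\bar\theta z)\big)$$
is a supermartingale when it is stopped on leaving the band $\bar\theta\le\theta\le2\bar\theta$ and set to zero at the first irregular iteration.

**Part 4** *(Crossing the band).* From $\theta<\bar\theta$, a regular success with $t=\delta/|x|$ gives
$$\theta_+\le\frac{\bar\theta(1+t/2)}{\sqrt{\frac78(1+t^2)}}\le\tfrac32\bar\theta.$$
So, if all iterations are regular, every crossing of the band starts with $\theta\le\frac32\bar\theta$. By (14), it also starts with $z\le2\sqrt n/\tau$. By optional stopping, a crossing that starts at a given time has probability at most
$$(1+2\sqrt n/\tau)^{\lambda\epsilon}\exp\big(-\tfrac74\lambda\bar\theta^2n\big).$$
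Sum over the $T$ possible starting times, and add the probability of an irregular iteration. For large $n$, the total is at most $Te^{-\lambda_0n}$. ∎
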